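\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\K{\mathcal{K}}
\newcommand\eps{\varepsilon}
\newcommand\mc{\mathrm{mc}}
\newcommand\wQ{\widetilde{Q}}

\title{Sharp Accuracy Limits for Planning in Weakly Coupled Networks with Random Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a static decision network with weak interactions, drawing the rewards at random turns an inapproximable problem into one with a fully polynomial, decentralized approximation scheme. Gamarnik, Goldberg and Weber proved this and left open the dynamic version, in which the network is a factored Markov decision process. We show that their theorem does not extend to this setting, and we determine how much random rewards do help. On bounded-degree networks with coupling strength $\eps$ and discount factor above $1/2$, the smallest error per agent that can be guaranteed is $\exp(-\Theta(\log^2(1/\eps)))$. The upper bound is attained by a decentralized algorithm whose cost per agent does not depend on the size of the network. The lower bound holds for all local algorithms and, unless $\mathrm{NP}=\mathrm{RP}$, for all polynomial-time algorithms, even from a fixed initial state.
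\end{abstract}

\section{Introduction}

Many control problems involve a large number of agents placed on a graph, each with a small state that evolves under its own actions and those of its neighbors. The resulting Markov decision process (MDP) has a short description but exponentially many states and actions, and solving such models is intractable in the worst case \citep{LGM,BT}. It is natural to ask whether this difficulty is typical, or whether it requires strong interactions and finely tuned rewards.

For one-shot decisions the answer is known. \citet{GGW} considered agents who each choose one action so as to maximize a sum of node and edge rewards. If the rewards are random and the edge terms are small, then optimal decisions are insensitive to distant parts of the graph, and a decentralized algorithm reaches any desired accuracy on every graph of bounded degree. In their conclusion they proposed to extend this approach to agents who act repeatedly and whose actions affect their future states, that is, to factored MDPs.

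Decay of correlations has since become a standard tool for such MDPs. \citet{QWL} and \citet{LQHW} used it to find stationary points within classes of local policies. \citet{AR} introduced a distance-weighted Dobrushin condition that is balanced against the discount factor, and used the resulting decay of Q-functions to localize natural policy gradient. Their guarantee is free of the number of agents but contains a bias term. \citet{Zhang} showed that local policies are nearly optimal for an entropy-regularized objective, and \citet{CRMC} gave policy-dependent criteria for the locality of values. These results do not decide whether weak coupling and random rewards make the unregularized optimum approximable.

In this paper we settle this question. Let $\eps$ bound the influence of an agent on the transition law of a neighbor. We apply the weighted Dobrushin argument of \citet{AR} to the \emph{optimal} Q-function of each group of agents. Random rewards allow us to split the network into groups for which a single policy is nearly optimal for all groups at once. This gives an error per agent of $\exp(-c\log^2(1/\eps))$, smaller than every power of $\eps$, whereas with adversarial rewards an error of order $\eps$ is unavoidable. We then prove that, for discount factors above $1/2$, this rate is optimal up to the constant in the exponent. In particular, there is no approximation scheme, however weak the coupling. For smaller discount factors we prove the same limit, up to iterated logarithms in the exponent, for policies that must be good from every state.

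Our proofs borrow several known devices. The bound on the probability of a near-tie is an isolation argument \citep{MVV,BV}, and fixing most variables in order to solve the remaining small components goes back to \citet{Beck}. The use of an action gap to localize optimal actions appears in Appendix C of \citet{AR}. The lower bound relies on rare regions in the spirit of \citet{Griffiths}, on the masking of wires from \citet{ISW}, and on the covering argument of \citet{Angluin}.

Section 2 introduces the model and the decay estimate. Section 3 recalls the static theorem and explains what changes over time. Section 4 presents the algorithm and the main results. All proofs are in the Appendix.

\section{Setting}

Let $\K$ be a set of $K$ agents forming a graph of maximum degree at most $\Delta\geq2$, with distance $d$. For $B\subseteq\K$, let $N_B^w$ be the set of agents within distance $w$ of $B$. Agent $k$ has a state $s_k$ and an action $a_k$, each ranging over at most $q$ values. The global state evolves by
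\[P(s'|s,a)=\prod_{k\in\K}P_k(s_k'|s,a),\]
where $P_k$ depends only on the states and actions of $k$ and its neighbors. We call the graph together with the kernels a \emph{network}. Agent $k$ earns $r_k(s_k,a_k)\in[0,1]$, and $\gamma\in(0,1)$ is the discount factor. For a joint policy $\pi$ and $B\subseteq\K$, let
\[V_B^\pi(s)=\E\Big[\sum_{t\geq0}\gamma^t\sum_{k\in B}r_k(s_k(t),a_k(t))\,\Big|\,\pi,\ s(0)=s\Big].\]
Let $V_B$ and $Q_B$ be the optimal value function and Q-function of the whole network when only the rewards of $B$ count. We write $V^\pi=V_\K^\pi$ and $V^\star=V_\K$.

A \emph{polynomial-time planner} is a randomized algorithm that receives the network, the initial and current states, and access to the binary digits of the rewards, and returns a joint action in polynomial time. Kernels are then given by rational numbers. In a \emph{local planner}, all agents apply a common rule to their balls of some radius $R$ that does not depend on $K$. The rule sees the kernels, rewards, and initial and current states in the ball, together with independent uniform labels in place of identifiers. Its computation is unrestricted.

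For a planner that produces the policy $\pi$, the \emph{error from $s^0$} and the \emph{uniform error} are, respectively,
\[\frac1K\E\big[V^\star(s^0)-V^\pi(s^0)\big]\qquad\text{and}\qquad\frac1K\E\Big[\max_s\big(V^\star(s)-V^\pi(s)\big)\Big].\]
These expectations are over the rewards, which we now describe.

\subsection{Model Assumptions}

Let $C_{ij}$ be the largest total variation distance between $P_i(\cdot|s,a)$ and $P_i(\cdot|s',a')$ over pairs that differ only at agent $j$.

\begin{assumption}[Weak Coupling]\label{ass:weak}
$C_{ij}\leq\eps$ for all $i\neq j$.
\end{assumption}

\begin{assumption}[Random Rewards]\label{ass:rand}
The entries $r_k(s_k,a_k)$ of all reward tables are independent, with densities on $[0,1]$ bounded by $\phi$. They are drawn once, after the network is chosen, and are known to the planner.
\end{assumption}

The graph and the dynamics of each agent in isolation are arbitrary. We regard $\Delta,q,\gamma,\phi$ as fixed and $\eps$ as small. Set
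\[\kappa=\frac{2\Delta\eps}{1-\gamma},\qquad\rho=1+\frac{1-\gamma}{2},\]
and suppose that $\kappa\leq1$. Since $C_{ii}\leq1$, Assumption \ref{ass:weak} gives
\begin{equation}\label{eq:dob}
\max_i\sum_j\kappa^{-d(i,j)}C_{ij}\leq\rho,\qquad\max_j\sum_i\kappa^{-d(i,j)}C_{ij}\leq\rho,\qquad1-\gamma\rho\geq\frac{1-\gamma}2.
\end{equation}
The first inequality is Assumption 1 of \citet{AR} with $e^{-\beta}=\kappa$.

\subsection{Exponential Decay}

Let $\delta_jf$ be the largest change in a function $f$ caused by changing only the coordinates of agent $j$. Give each agent a reference state and action. For $B\subseteq\K$, restrict the network to $N_B^w$ by substituting the reference values of all other agents into the kernels. Let $\wQ_B^w$ be the optimal Q-function of this smaller network for the rewards of $B$.

\begin{proposition}\label{prop:decay}
Under Assumption \ref{ass:weak} with $\kappa\leq1$, for every $B\subseteq\K$ and integer $w\geq0$,
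\begin{equation}\label{eq:osc}
\sum_{j:\,d(j,B)\geq w}\delta_jQ_B\leq\frac{2|B|\kappa^w}{1-\gamma},\qquad\max_j\delta_jQ_B\leq\frac{2}{1-\gamma},
\end{equation}
and
\begin{equation}\label{eq:trunc}
\|Q_B-\wQ_B^w\|_\infty\leq\frac{|B|\kappa^{w+1}}{1-\gamma}.
\end{equation}
\end{proposition}

This is the counterpart of Proposition 6 of \citet{AR} for optimal Q-functions. It needs no condition on policies, because maximizing over actions does not increase oscillations.

\section{Random Decision Networks}

The static problem is to maximize $\sum_u\Phi_u(x_u)+\sum_{\{u,v\}}\Phi_{uv}(x_u,x_v)$ over binary decisions on a graph. Let $\Phi_u(0)=0$, let $\Phi_u(1)$ be uniform on $[-I_1,I_1]$, and let all edge entries be uniform on $[-I_2,I_2]$, independently. Theorem 1 of \citet{GGW} gives an additive fully polynomial approximation scheme, succeeding with high probability, whenever
\[\frac{5I_2}{2I_1}(\Delta-1)^2<1.\]
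The condition on the coupling does not depend on the target accuracy. We therefore formalize the dynamic question as follows: is there an $\eps>0$, depending only on $\Delta,q,\gamma,\phi$, for which Assumptions \ref{ass:weak} and \ref{ass:rand} allow planners of arbitrarily small error?

\subsection{Obstacles in the Dynamic Model}

With random rewards, most agents prefer one action so strongly that their neighbors cannot change their choice. In the static model such agents disconnect the problem. In an MDP their states still carry signals, so distant undecided agents interact weakly through them.

This would be harmless if near-ties at small scales were rare enough. However, the same random reward is collected at many times. When $\gamma>1/2$, playing an action now can have exactly the same discounted weight as playing it later, and then its reward cancels from the comparison. We construct groups of agents in which, with positive probability, all rewards cancel in this way. Such a group responds to arbitrarily weak signals.

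\begin{remark}
With adversarial rewards, an error below a constant multiple of $\eps$ is already hard to attain. Give each vertex of a 3-regular graph a binary action and no reward. Give each edge an agent that enters a rewarding state with probability $\eps$ when the actions at its ends differ. This encodes maximum cut, which is hard to approximate \citep{BK}.
\end{remark}

\section{Decentralized Planning}

In Algorithm \ref{alg}, agents with a clear preference commit to it, and the others plan jointly in small clusters.

\begin{algorithm}[h]
\caption{Cluster Planning}\label{alg}
\KwIn{A radius $w\geq1$.}
Round every reward down, with error at most $\kappa^{w+1}$\;
Call agent $k$ \emph{settled} if, in each of its states, one action beats all others in $\wQ^0_{\{k\}}$ by more than $4\kappa/(1-\gamma)$\;
Commit every settled agent to these actions, and call the result the \emph{reduced} network\;
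Link unsettled agents at distance at most $2w$, and call the connected components \emph{clusters}\;
Each cluster $U$ with $|U|\leq w$ computes $\wQ^w_B$ in the reduced network, for $B=N_U^w$, and acts greedily with respect to it, breaking ties by the labels\;
Larger clusters play their reference actions.
\end{algorithm}

\begin{theorem}\label{thm:up}
Let Assumptions \ref{ass:weak} and \ref{ass:rand} hold with $\eps\leq\eps_0(\Delta,q,\gamma,\phi)$. With $w=\lfloor\log(1/\eps)/(16\log\Delta)\rfloor$, Algorithm \ref{alg} has uniform error at most
\[\exp\Big(-\frac{\log^2(1/\eps)}{40\log\Delta}\Big).\]
It is a polynomial-time planner and a local planner of radius $2w^2+1$. Its number of arithmetic operations per agent does not depend on $K$.
\end{theorem}

Call an error \emph{unattainable} on a class of networks if no local planner guarantees it on that class and, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time planner does.

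\begin{theorem}\label{thm:low}
For every rational $\gamma\in(0,1)$ there are $\Delta$, $c$ and $\eps_0>0$ such that the following holds for every rational $\eps\in(0,\eps_0]$. Consider networks of degree at most $\Delta$ that satisfy Assumption \ref{ass:weak}, with at most four states and two actions per agent, and with independent uniform rewards.
\begin{enumerate}
\item[(a)] If $\gamma>1/2$, the error $\exp(-c\log^2(1/\eps))$ is unattainable from an initial state fixed before the rewards are drawn.
\item[(b)] If $\gamma>1/2$, some positive error, depending only on $\gamma$ and $\eps$, is unattainable from such a state even when $C_{kk}\leq\eps$ for all $k$.
\item[(c)] For every $\gamma$, the uniform error $\exp\big(-c\log^2(1/\eps)(\log\log(1/\eps))^2\big)$ is unattainable, even when $C_{kk}\leq\eps$ for all $k$.
\end{enumerate}
In (a) and (b), it is also NP-hard to compute $\E V^\star(s^0)/K$ to the stated accuracy.
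\end{theorem}

Part (a) answers the question of Section 3 in the negative. Together with Theorem \ref{thm:up}, it shows that the best error is $\exp(-\Theta(\log^2(1/\eps)))$, under either error criterion, when $\gamma>1/2$, $q\geq4$ and the degree bound is a large enough constant. Part (b) shows that fast mixing does not restore an approximation scheme. There, every entry of the Dobrushin matrix is as small as we wish.

\begin{remark}
The main differences from earlier results are the following.
\begin{enumerate}
\item (Benchmark) We compare with the unregularized centralized optimum. The guarantees of \citet{QWL} and \citet{LQHW} concern stationary points, that of \citet{AR} includes a bias term, and that of \citet{Zhang} concerns a regularized objective. Those works treat learning with arbitrary rewards, while we treat planning with random rewards.
\item (Locality) The error of \citet{Zhang} tends to zero as the communication radius grows. By Theorem \ref{thm:low}, random rewards cannot replace regularization for this purpose, although Proposition \ref{prop:decay} holds on all our hard instances.
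\item (Hardness) The hardness theorem of \citet{GGW} concerns independent sets, where interactions are hard constraints. The smoothed lower bounds of \citet{CY} concern policy iteration on explicit MDPs. Ours apply to all efficient planners at arbitrarily weak coupling.
\end{enumerate}
\end{remark}

\section{Conclusion}

Random rewards reduce the attainable error in a weakly coupled network from order $\eps$ to $\exp(-\Theta(\log^2(1/\eps)))$, and for $\gamma>1/2$ no further. These statements are asymptotic. The constants are large, and the cost per agent of Algorithm \ref{alg} can be exponential in a power of $1/\eps$.

We leave open the case of a fixed initial state with $\gamma\leq1/2$. Below $1/2$, exact ties at that state have probability zero. Indeed, raising the reward of an agent's first action by $x$ adds at least $x$ to the value of playing it, and at most $\gamma x/(1-\gamma)<x$ to the value of not playing it. A lower bound there would need a different mechanism.

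\begin{thebibliography}{99}
\bibitem[Alfano and Rebeschini(2021)]{AR} C. Alfano and P. Rebeschini. Dimension-free rates for natural policy gradient in multi-agent reinforcement learning. arXiv preprint, 2021.
\bibitem[Angluin(1980)]{Angluin} D. Angluin. Local and global properties in networks of processors. \emph{STOC}, 1980.
\bibitem[Beck(1991)]{Beck} J. Beck. An algorithmic approach to the Lov\'asz local lemma I. \emph{Random Structures and Algorithms}, 2, 1991.
\bibitem[Beier and V\"ocking(2006)]{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem[Berman and Karpinski(1999)]{BK} P. Berman and M. Karpinski. On some tighter inapproximability results. \emph{ICALP}, 1999.
\bibitem[Blondel and Tsitsiklis(2000)]{BT} V. Blondel and J. Tsitsiklis. A survey of computational complexity results in systems and control. \emph{Automatica}, 36, 2000.
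\bibitem[Bollob\'as(1981)]{Bol} B. Bollob\'as. The independence ratio of regular graphs. \emph{Proc. Amer. Math. Soc.}, 83, 1981.
\bibitem[Chakraborty et al.(2026)]{CRMC} S. Chakraborty, A. K. Rege, C. Monteleoni and L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.
\bibitem[Christ and Yannakakis(2022)]{CY} M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083, 2022.
\bibitem[Gamarnik et al.(2014)]{GGW} D. Gamarnik, D. A. Goldberg and T. Weber. Correlation decay in random decision networks. \emph{Math. Oper. Res.}, 39, 2014. Numbering as in arXiv:0912.0338.
\bibitem[Griffiths(1969)]{Griffiths} R. B. Griffiths. Nonanalytic behavior above the critical point in a random Ising ferromagnet. \emph{Phys. Rev. Lett.}, 23, 1969.
\bibitem[Ishai et al.(2003)]{ISW} Y. Ishai, A. Sahai and D. Wagner. Private circuits: securing hardware against probing attacks. \emph{CRYPTO}, 2003.
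\bibitem[Lin et al.(2021)]{LQHW} Y. Lin, G. Qu, L. Huang and A. Wierman. Multi-agent reinforcement learning in stochastic networked systems. \emph{NeurIPS}, 2021.
\bibitem[Littman et al.(1998)]{LGM} M. Littman, J. Goldsmith and M. Mundhenk. The computational complexity of probabilistic planning. \emph{J. Artif. Intell. Res.}, 9, 1998.
\bibitem[Mulmuley et al.(1987)]{MVV} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.
\bibitem[Qu et al.(2020)]{QWL} G. Qu, A. Wierman and N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. \emph{L4DC}, 2020.
\bibitem[Zhang et al.(2022)]{Zhang} Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen and A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.
\end{thebibliography}

\newpage
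\appendix

\section{Proof of Proposition \ref{prop:decay}}

For product measures $\mu$ and $\nu$, replacing one factor at a time gives
\begin{equation}\label{eq:prod}
|\mu f-\nu f|\leq\sum_iTV(\mu_i,\nu_i)\,\delta_if.
\end{equation}
Since $V_B=\max_aQ_B$, we have $\delta_iV_B\leq\delta_iQ_B$. The Bellman equation and \eqref{eq:prod} yield
\[\delta_jQ_B\leq\mathbf 1_B(j)+\gamma\sum_iC_{ij}\,\delta_iQ_B.\]
Let $y_j=\kappa^{-\min\{d(j,B),w\}}\delta_jQ_B$. By the triangle inequality,
\[y_j\leq\mathbf 1_B(j)+\gamma\sum_i\kappa^{-d(i,j)}C_{ij}\,y_i.\]
Summing over $j$ and using the row bound in \eqref{eq:dob} gives $\sum_jy_j\leq2|B|/(1-\gamma)$. Maximizing over $j$ and using the column bound gives $\max_jy_j\leq2/(1-\gamma)$. This proves \eqref{eq:osc}.

The network restricted to $N_B^w$ also satisfies Assumption \ref{ass:weak}, so \eqref{eq:osc} holds for $\wQ_B^w$. The restriction changes only the kernels of agents at distance $w$ from $B$, each by at most $\Delta\eps$ in total variation. By \eqref{eq:prod}, $\wQ_B^w$ satisfies the Bellman equation of $Q_B$ up to an error
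\[\Delta\eps\cdot\frac{2|B|\kappa^w}{1-\gamma}=|B|\kappa^{w+1}.\]
The Bellman operator is a $\gamma$-contraction, and \eqref{eq:trunc} follows.\qed

\section{Proof of Theorem \ref{thm:up}}

We work with the rounded rewards, which adds at most $\kappa^{w+1}/(1-\gamma)$ to the error. Let $\theta=4\kappa/(1-\gamma)$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:settle}
The reduced network satisfies Assumption \ref{ass:weak} and has the same optimal value $V^\star$ as the original one.
\end{lemma}
\begin{proof}
Making an agent's action a function of its own state does not increase any $C_{ij}$. For the second claim, fix $k$. Substitute the reference values of its neighbors into $P_k$, and those of $k$ into the kernels of its neighbors. The resulting MDP has optimal Q-function $\wQ^0_{\{k\}}+Q'$, where $Q'$ does not depend on $(s_k,a_k)$.

The total variation changes in the kernels sum to at most $2\Delta\eps$. By \eqref{eq:osc} and \eqref{eq:prod}, $Q_\K$ satisfies the new Bellman equation up to $4\Delta\eps/(1-\gamma)=2\kappa$. Hence
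\[\|Q_\K-\wQ^0_{\{k\}}-Q'\|_\infty\leq\theta/2.\]
If $k$ is settled, switching to its committed action from any other action therefore strictly increases $Q_\K$. So every optimal joint action respects all commitments.
\end{proof}

\begin{lemma}\label{lem:iso}
Agents are unsettled independently, each with probability at most $p_0=2q^2\phi\theta$.
\end{lemma}
\begin{proof}
Whether $k$ is settled depends only on $r_k$. Let $v$ be the optimal value function of its isolated MDP and $\widetilde P$ its kernel. If $k$ is unsettled, there are a state $x$ and an action $b$ such that some other action is optimal at $x$ and
\[v(x)-\theta\leq r_k(x,b)+\gamma\widetilde Pv(x,b)\leq v(x).\]
On this event $v$ equals the optimal value function with $b$ forbidden at $x$, which does not depend on $r_k(x,b)$. Thus $r_k(x,b)$ lies in an interval of length $\theta$ determined by the other rewards. Before rounding, it lies in such an interval of length $\theta+\kappa^{w+1}\leq2\theta$. A union bound over $(x,b)$ completes the proof.
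\end{proof}

\subsection{Main Result}

We work in the reduced network. Distinct clusters are more than $2w$ apart, so the sets $N_U^w$ are disjoint. Take these sets as \emph{blocks}, and let every remaining agent be a block on its own. For every block $B$, all unsettled agents of $N_B^w$ lie in the cluster that generated $B$, and there are none if $B$ is one of the remaining agents. Hence $\wQ_B^w$ depends on no actions other than those of that cluster.

Call a block \emph{large} if its cluster has more than $w$ agents. For every block $B$ that is not large, the policy $\pi$ of Algorithm \ref{alg} is greedy for $\wQ^w_B$. By \eqref{eq:trunc}, $V_B(s)-Q_B(s,\pi(s))\leq2|B|\kappa^{w+1}/(1-\gamma)$ for all $s$. Summing along a trajectory of $\pi$ gives
\[V_B-V_B^\pi\leq\frac{2|B|\kappa^{w+1}}{(1-\gamma)^2}.\]
For a large block we use $V_B-V_B^\pi\leq|B|/(1-\gamma)$. By Lemma \ref{lem:settle}, $V^\star\leq\sum_BV_B$, while $V^\pi=\sum_BV^\pi_B$. Including the rounding, the uniform error is at most
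\[\frac{3\kappa^{w+1}}{(1-\gamma)^2}+\frac{\max_k\PP(k\text{ lies in a large block})}{1-\gamma}.\]

A ball of radius $2w$ has at most $\Lambda=\Delta^{2w+1}\leq\Delta\eps^{-1/8}$ agents. If $k$ lies in a large block, some set of $w+1$ unsettled agents, connected by links, meets the ball of radius $w$ around $k$. Such a set is traced by a walk along $2w$ links, so there are at most $\Lambda^{2w+1}$ candidates. By Lemma \ref{lem:iso}, the probability above is at most $(\Lambda^2p_0)^{w+1}$.

For small $\eps$, both $\kappa$ and $\Lambda^2p_0$ are at most $\sqrt\eps$. The uniform error is then at most
\[\frac{4\eps^{(w+1)/2}}{(1-\gamma)^2}\leq\frac{4}{(1-\gamma)^2}\exp\Big(-\frac{\log^2(1/\eps)}{32\log\Delta}\Big),\]
which gives the stated bound. Within radius $2w^2+1$, an agent either sees that its cluster is large or sees all the data that define $\wQ_B^w$. That function belongs to an MDP on at most $w\Lambda$ agents, and policy iteration computes it in a number of operations independent of $K$.\qed

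\section{Gadgets with Ties}

From now on the rewards are independent and uniform, $\gamma$ and $\eps$ are rational, and $\eps$ is small. Unless stated otherwise, an agent has one action and the states $\{0,1\}$, and starts at $0$. Two agents are adjacent when the kernel of one depends on the other.

\begin{definition}
A \emph{gadget} is a network satisfying Assumption \ref{ass:weak}, with rational kernels, an initial state, and two distinguished agents, which may coincide. The \emph{switch} has an action $z\in\{0,1\}$. The \emph{output} moves to state $1$ with probability $\alpha z$ and to state $0$ otherwise, where $\alpha\geq\eps$. Let $v(z)$ be the optimal value subject to the first action of the switch being $z$. The \emph{gap} is $g=|v(1)-v(0)|$.
\end{definition}

We first show how random rewards can enforce prescribed behavior. A \emph{rule} is a constraint on the current states and actions of some agents. Each rule has a \emph{judge}, an extra agent that moves to $1$ with probability $\eps$ if the rule is broken, and moves to $0$ in all other cases. A joint action is \emph{legal} if it breaks no rule.

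\begin{lemma}\label{lem:judge}
Consider a gadget with $n$ agents, judges included, and at most four state-action pairs per agent. Suppose that every state has a legal action. Suppose that there are exactly two legal deterministic ways to play from the initial state, one starting with $z=0$ and one with $z=1$, and that they give each agent the same discounted occupation measure on its own state-action pairs. Then
\[\PP(g=0)\geq\nu^{4n},\qquad\nu=\frac{\gamma(1-\gamma)\eps}{4n}.\]
\end{lemma}
\begin{proof}
A judge has $r(0)-r(1)\geq1/2$ with probability $1/8\geq\nu^4$. So, with probability at least $\nu^{4n}$, this holds for all judges and all other rewards are at most $\nu$. Assume this event.

Let $\bar V(s)$ be the discounted reward of the judges from $s$ when no rule is ever broken. Legal play earns at least $\bar V(s)$. A policy that starts with an illegal action earns at most
\[\bar V(s)-\frac{\gamma\eps}2+\frac{n\nu}{1-\gamma}<\bar V(s).\]
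Thus optimal actions are legal in every state. The two legal ways to play have equal value, so both are optimal.
\end{proof}

\begin{lemma}\label{lem:g1}
If $\gamma>1/2$, there is a gadget with a fixed initial state, a number of agents $n$ depending only on $\gamma$, and $\PP(g=0)\geq\nu^{4n}$.
\end{lemma}
\begin{proof}
Fix a rational $\alpha\in(0,1)$ with $\gamma(1-\alpha)>1-\gamma$. Take $m$ \emph{cells} with binary actions, where cell $i$ moves to state $1$ with probability $\alpha a_i$. Cell $1$ is both switch and output. Add a clock with four states, starting at \textsf{first}. From there it moves to \textsf{second} with probability $\zeta$ and to \textsf{off} otherwise. From \textsf{second} it moves to \textsf{late}. The states \textsf{late} and \textsf{off} are absorbing.

Write $s,a\in\{0,1\}^m$ for the states and actions of the cells. One judge enforces the following rule.
\begin{center}
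\begin{tabular}{ll}
\textsf{first}: & $a=\mathbf0$ or $a=\mathbf1$;\\
\textsf{second}: & $a=\mathbf1$ if $s=\mathbf0$, and $a=\mathbf0$ otherwise;\\
\textsf{late}: & $a=\mathbf0$ if $s=\mathbf0$, and $a=\mathbf1-s$ otherwise;\\
\textsf{off}: & $a=\mathbf0$.
\end{tabular}
\end{center}

Let $W$ be the expected discounted number of times that a given cell plays $1$, if the cells play $\mathbf1$ at time $0$ and follow the \textsf{late} rule afterwards. This number is rational. By the law of large numbers and induction on $t$, as $m\to\infty$ the fraction of cells playing $1$ at time $t$ converges in probability to $u_t$, where $u_0=1$ and $u_{t+1}=1-\alpha u_t\geq1-\alpha$. By symmetry, $\liminf_mW\geq(1-\alpha)/(1-\gamma)>1/\gamma$. With $f=(1-\alpha)^m$, we can therefore fix $m$ so that
\[\zeta:=\frac1{\gamma W(1-f)}\leq1.\]

Let $X$ be the expected discounted number of times that a cell plays $1$ under legal play. Starting with $a=\mathbf0$ gives $X=\gamma\zeta W$. Starting with $a=\mathbf1$ gives $X=1+\gamma\zeta fW$, because the cells play $1$ again only if all their states are $0$ at time $1$. The two values agree by the choice of $\zeta$.

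Under legal play a cell never plays $1$ in state $1$. Its occupation measure thus has masses $X$, $\gamma\alpha X$ and $0$ at the pairs $(0,1)$, $(1,0)$ and $(1,1)$, and the rest at $(0,0)$. The laws of the clock and the judge do not depend on the first choice. Lemma \ref{lem:judge} applies with $n=m+2$.
\end{proof}

\begin{lemma}\label{lem:g2}
If $\gamma>1/2$, there is a gadget with a fixed initial state, degree at most $5$, $C_{kk}=0$ for all $k$, and $\PP(g=0)>0$.
\end{lemma}
\begin{proof}
A \emph{register} has $m$ writers and $m$ cells. Writer $i$ has one state and a binary action $x_i$. Cell $i$ has a state $s_i$ and a binary action $y_i$, and moves to $1$ with probability $\eps x_i$. The rules, each with its own judge, are $x_i=x_{i-1}$ for $i\geq2$ and $y_i=\max\{y_{i-1},s_i\}$ for $i\geq1$, with $y_0=0$. Let $f=(1-\eps)^m$. Under legal play, $y_m(0)=0$ and $y_m(t)=x_1(t-1)\beta_t$ for independent Bernoulli variables $\beta_t$ of mean $1-f$.

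Take two registers, the second marked by primes. Add a start agent whose state is $1$ at time $0$ and $0$ later. Add a coin whose states $c(t)$, $t\geq1$, are independent Bernoulli variables of mean $(1-\zeta)/2$. There are two more rules. The first is that $x_1'$ equals the state of the start agent. The second is that, whenever this state is $0$,
\[x_1=y_m+y_m'+c\pmod2.\]
The switch and the output are the first unprimed writer and cell. A legal action always exists, and the only free choice is $x_1(0)$.

Let $e_t$ be the value of $\PP(x_1(t)=1)$ under the choice $1$ minus its value under the choice $0$. The bit $y_m'(t)$ has mean $1-f$ at $t=1$ and vanishes later. Hence $e_0=1$ and
\[e_t=-(1-2f)\big((1-f)\zeta\big)^t\qquad(t\geq1).\]
Fix $m$ so large that $\zeta:=1/(2\gamma(1-f)^2)\leq1$. Then $\gamma(1-f)\zeta=1/(2-2f)$, and so $\sum_t\gamma^te_t=0$.

The unprimed writers therefore have the same occupation measures under both choices. So do the unprimed cells, since for $t\geq1$ the law of $(s_i(t),y_i(t))$ is a fixed affine function of $\PP(x_1(t-1)=1)$. The laws of all other agents do not depend on the choice. Lemma \ref{lem:judge} applies.
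\end{proof}

\begin{lemma}\label{lem:g3}
Let $\gamma\in(0,1)$, $\eps\leq1/4$, $\ell\geq1$, $L=2^\ell$ and $\omega=\gamma^{\ell+1}\eps^{2\ell+1}$. There is a gadget with $O(L)$ agents, degree at most $3$ and $C_{kk}=0$ for all $k$, whose initial state is a function of finitely many digits of its rewards, and for which $\PP(g\leq2^{-L})\geq\omega/32$.
\end{lemma}
\begin{proof}
The switch has one state and feeds a path of $\ell$ agents. The first of these is the output, with $\alpha=\eps$. Each later one moves to $1$ with probability $\eps$ times the state of its predecessor.

Take also a complete binary tree with $L$ leaves. Leaf $i$ starts at $b_i\in\{0,1\}$ and always moves to $0$. An inner node moves to $1$ with probability $\eps$ times a weighted sum of its children's states, with weight $2^{-i}$ for leaf $i$ and weight $1$ for an inner node. The root is then in state $1$ at time $\ell$ with probability $\eps^\ell y$, where $y=\sum_{i=1}^L2^{-i}b_i$, and in state $0$ at all other times. A final agent moves to $1$ with probability $\eps$ times the product of the states of the root and of the end of the path.

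The expected total reward is affine in the means of the switch's actions, so $v(1)-v(0)$ is the coefficient of the first action:
\[v(1)-v(0)=G+J\omega y,\qquad G=J_0+\sum_{j=1}^\ell(\gamma\eps)^jJ_j.\]
Here $J_0$, $J_j$ and $J$ are the differences $r(1)-r(0)$ for the switch, the $j$-th agent of the path and the final agent. The sum in $G$ has absolute value at most $1/3$, and $J_0$ has density $1-|x|$ on $[-1,1]$. Thus $G\in[-\omega/2,0]$ with probability at least $\omega/4$. Independently, $J\geq1/2$ with probability $1/8$.

On both events $-G/(J\omega)\in[0,1]$, so some choice of the bits $b_i$ gives $g\leq\omega2^{-L}$. Choose the bits that minimize the gap computed from rewards truncated to $L+4$ digits. Truncation changes $G+J\omega y$ by at most $2^{-L-3}$, so this choice gives $g\leq2^{-L}$.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}

For a 3-regular graph $H$, let $\mc(H)$ be the largest fraction of its edges in a cut. We use two published facts.
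\begin{enumerate}
\item[(F1)] There is an absolute rational constant $\eta\in(0,1/156]$ such that it is NP-hard to approximate $\mc(H)$ within $4\eta$ \citep{BK}.
\item[(F2)] There are 3-regular graphs of arbitrarily large girth whose independent sets contain at most $6/13$ of the vertices \citep{Bol}.
\end{enumerate}
If a cut of a graph on $n$ vertices misses $t$ edges, its larger side contains an independent set of size at least $n/2-t$. The graphs in (F2) therefore have $\mc(H)\leq1-1/39\leq1-4\eta$.

\subsection{The Reduction}

\begin{lemma}\label{lem:red}
There are absolute constants $c_0$ and $\Delta_0$ with the following property. Let $p,\eps\in(0,1/2]$ and
\[\tau=\exp\Big(-c_0\log^2\frac1{p\gamma\eps}\Big).\]
Suppose that a gadget with $n$ agents and degree $\Delta'$ has $\PP(g\leq\tau)\geq p$. Then there are numbers $b_0$ and $b_1\geq\tau/(\eta n)$, and a polynomial-time map from 3-regular graphs $H$ to networks of degree at most $\max\{\Delta_0,\Delta'+1\}$, such that
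\begin{equation}\label{eq:red}
\Big|\frac1K\E V^\star(s^0)-b_0-b_1\,\mc(H)\Big|\leq b_1\eta.
\end{equation}
The network consists of copies of the gadget, each in its own initial state, and of further agents $i$ with fixed initial states, one action, at most four states, and $C_{ij}\leq\eps$ for all $j$.
\end{lemma}

\begin{proof}
Let $\eta_1=\eta/24$ and $D=\lceil\eta_1^{-2}\rceil$. Let $M=2^\ell$ be the least power of two with $M\geq(\eta_1p^2)^{-2}$.

\emph{Step 1: the network.} Orient the edges of $H$ and replace each by $D$ parallel copies, giving $N$ arcs. Attach a \emph{cloud} to every vertex and every arc, so that there are at most $2N$ clouds. A cloud contains the following agents.
\begin{itemize}
\item There are $M$ gadgets, with output states $o_i$ and signs $\chi_i=(-1)^i$.
\item There are $M$ \emph{pads}, with states $u_i\in\{\star,0,1,-1\}$, starting at $\star$. From $\star$ a pad moves to each of $\pm1$ with probability $\eps/2$. In all other cases it moves to $0$. Other agents read $\star$ as $0$.
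\item There are two complete binary trees with $M$ leaves and states in $\{0,1,-1\}$. Each node moves to $0$ with probability $1-\eps$. Otherwise, an inner node copies a uniformly chosen child, leaf $i$ of the first tree copies $u_i$, and leaf $i$ of the second tree moves to $\chi_iu_i(2o_i-1)$.
\end{itemize}
Let $T_c$ be the product of the states of the two roots of cloud $c$. Each arc $e=(u,v)$ also has a \emph{collector}, which moves to $1$ with probability
\[\tfrac12+\tfrac\xi4\,T_e(T_u-T_v).\]
The parameter $\xi\in(0,\eps]$ is chosen in Step 4. The added agents have influences at most $\eps$ and degrees at most $\Delta_0=3D+2$. Moreover $K\leq13NMn$.

\emph{Step 2: the optimal value.} Fix the first joint action. Let $z_{c,i}$ be the first action of the $i$-th switch in cloud $c$, and put $x_c=\sum_i\chi_iz_{c,i}$.

The pads can be $\pm1$ only at time $1$. At that time they are symmetric, and independent of each other and of the outputs. Hence the law of each single tree node, at each time, does not depend on the policy, and neither does its expected reward.

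The product $T_c$ can be nonzero only at time $\ell+2$. At that time the variables $T_c$ are independent and are unaffected by actions after time $0$. Each root has copied a uniformly chosen leaf, and only equal indices contribute to the mean. Since $\sum_i\chi_i=0$,
\[\E T_c=\frac{\eps^{2\ell+2}}{M^2}\sum_i\eps\chi_i(2\alpha z_{c,i}-1)=\mu x_c,\qquad\mu=\frac{2\alpha\eps^{2\ell+3}}{M^2}.\]
Let $J_e=r_e(1)-r_e(0)$ for the collector of $e$. Up to a term that does not depend on the policy, the collectors earn $\lambda\Phi(x)$, where
\[\lambda=\frac{\gamma^{\ell+3}\mu^2\xi}4,\qquad\Phi(x)=\sum_{e=(u,v)}J_e\,x_e(x_u-x_v).\]

No outside agent influences a gadget. Given the first actions of the switches, each gadget therefore earns at most $v_{c,i}(z_{c,i})$, and all of them can do so at once. Thus $\E V^\star(s^0)=Kb_0+\Gamma$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\E\max_z\Big\{\lambda\Phi(x)-\sum_{c,i}\big(\max v_{c,i}-v_{c,i}(z_{c,i})\big)\Big\}.
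\end{equation}
The number $b_0$ does not depend on $H$, because the number of agents of each type is proportional to $N$.

\emph{Step 3: using only small gaps.} Let $F(t)=\PP(g\leq t)$ and $h(t)=MF(t)/2$. Let $\Psi(t)$ be the expected maximum of $\Phi(x)$ when the switches with gap at most $t$ are free and all others take their preferred action.

Under this restriction, the largest and smallest values of $x_c$ are sums of $M$ independent terms of variance at most $1/4$. Because half of the signs $\chi_i$ are positive, their means are $h(t)$ and $-h(t)$. Let $Y_c$ be the sum of their absolute deviations from these means, so that $\E Y_c\leq\sqrt M$.

The function $\Phi$ is affine in each $x_c$, so it is maximized with every $x_c$ at an extreme value. Let $\sigma_c=\pm1$ record which one. Since $|x_c|\leq M/2$ and $h(t)\leq M/2$,
\[|\Phi(x)-h(t)^2\Phi(\sigma)|\leq\frac M2\sum_{e=(u,v)}(2Y_e+Y_u+Y_v).\]
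Consequently,
\begin{equation}\label{eq:Psi}
|\Psi(t)-h(t)^2\,\Xi|\leq2NM^{3/2},\qquad\Xi=\E\max_\sigma\Phi(\sigma).
\end{equation}
Optimizing over the signs $\sigma_e$ turns $\Phi(\sigma)$ into $\sum_e|J_e|\,|\sigma_u-\sigma_v|$. The sum of $|J_e|$ over the $D$ copies of an edge has mean $D/3$ and standard deviation at most $\sqrt D/2$. Hence
\begin{equation}\label{eq:Xi}
\tfrac23\mc(H)\leq\Xi/N\leq\tfrac23\mc(H)+\eta_1.
\end{equation}

\emph{Step 4: choice of scale.} Let $\lambda_0$ be the value of $\lambda$ for $\xi=\eps$, and set
\[A=\Big\lceil\frac{2D}{\eta_1p^2}\Big\rceil,\quad I=\Big\lceil\frac{\log(1/p)}{\log(1+\eta_1)}\Big\rceil,\quad\lambda_j=\lambda_0A^{-j},\quad t_j=2DM\lambda_j.\]
Each of $\ell$, $I$ and $\log A$ is $O(\log(1/p))$, and $\alpha\geq\eps$. So $\log(1/\lambda_I)=O(\log^2(1/(p\gamma\eps)))$, with an absolute constant. Choose $c_0$ so that $\tau\leq\eta\lambda_I/80$. Then $p\leq F(t_I)\leq F(t_0)\leq1$, and some $j<I$ satisfies
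\[F(t_j)\leq(1+\eta_1)F(t_{j+1}).\]
This index does not depend on $H$. Take $\xi=\eps A^{-j}$, so that $\lambda=\lambda_j$, and let $h=h(t_{j+1})\geq pM/2$.

Changing one switch changes $\lambda\Phi$ by at most $2DM\lambda=t_j$. At a maximizer in \eqref{eq:Gamma}, every switch with gap above $t_j$ therefore takes its preferred action. Conversely, using only switches with gap at most $t_{j+1}$ costs at most $2NMt_{j+1}$. Thus
\[\lambda\Psi(t_{j+1})-2NMt_{j+1}\leq\Gamma\leq\lambda\Psi(t_j).\]
Our choices give $2Mt_{j+1}\leq8\eta_1\lambda h^2$, $2M^{3/2}\leq8\eta_1h^2$ and $h(t_j)\leq(1+\eta_1)h$. With \eqref{eq:Psi} and \eqref{eq:Xi}, we obtain
\[\Big|\frac{\Gamma}{\lambda h^2N}-\frac23\mc(H)\Big|\leq16\eta_1=\frac23\eta.\]
This is \eqref{eq:red} with $b_1=2\lambda h^2N/(3K)$, which does not depend on $H$. Finally, since $p^2M\geq1$, we have $b_1\geq\lambda p^2M/(78n)\geq\tau/(\eta n)$.
\end{proof}

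\subsection{Main Result}

We first show that the error $b_1\eta$, and hence the error $\tau/n$, is unattainable from $s^0$ on the networks of Lemma \ref{lem:red}.

\paragraph{Polynomial-time planners.} The numbers $b_0$ and $b_1$ do not depend on $H$, so accurate rational approximations of them can be built into an algorithm. By \eqref{eq:red}, an estimate of $\E V^\star(s^0)/K$ within $2b_1\eta$ then determines $\mc(H)$ within $4\eta$. By (F1), computing such an estimate is NP-hard.

Suppose that a polynomial-time planner has error at most $b_1\eta$. Draw the digits of the rewards as they are needed, and simulate the planner from $s^0$ for a constant number of steps. Averaging a constant number of independent runs estimates $\E V^\pi(s^0)/K$ within $b_1\eta$, with probability at least $2/3$. It follows that $\mathrm{NP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$.

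\paragraph{Local planners.} Fix a local planner of radius $R$, and choose $T$ with $\gamma^{T+1}/(1-\gamma)<b_1\eta$. The expected rewards of an agent up to time $T$ are determined by the network within distance $(R+1)(T+1)+n$ of it.

Let $H$ be a graph from (F2), and let $H'$ be its bipartite double cover with the lifted orientation. If the girth is large enough, the network of $H'$ maps two-to-one onto that of $H$, and this map is an isomorphism on all balls of the above radius. The expected values per agent of the planner on the two networks then differ by less than $b_1\eta$.

However, $\mc(H')=1$ and $\mc(H)\leq1-4\eta$. By \eqref{eq:red}, the expected optimal value per agent for $H'$ exceeds that for $H$ by at least $2b_1\eta$. So the planner has error greater than $b_1\eta$ on the network of $H'$.

\paragraph{The three cases.} For (a), use Lemma \ref{lem:g1}. Here $n$ and the degree depend only on $\gamma$, and $\log(1/p)=O(\log(1/\eps))$. Hence $\tau/n\geq\exp(-c\log^2(1/\eps))$.

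For (b), use Lemma \ref{lem:g2}. The degree is at most $\Delta_0$, all diagonal influences are at most $\eps$, and $\tau/n$ is a positive number depending only on $\gamma$ and $\eps$.

For (c), use Lemma \ref{lem:g3} with $\ell=\lceil3\log_2\log(1/\eps)\rceil$ and $p=\omega/32$. Then
\[\log(1/\tau)=O\big(\log^2(1/\eps)(\log\log(1/\eps))^2\big),\]
while $L\geq\log^3(1/\eps)$. So $2^{-L}\leq\tau$ for small $\eps$, and Lemma \ref{lem:red} applies with $n=O(\log^3(1/\eps))$. The initial state now depends on the rewards, and the expected loss from that state is at most the uniform error. This proves (c).\qed

\end{document}
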